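# Asymptotic Optimality with Decision-Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a fixed budget of observations that may be allocated adaptively among several, possibly heterogeneous, data sources, we ask which regret can be guaranteed at a prescribed exponential rate. A natural lower bound is the value of a clairvoyant, who sees the empirical distribution of every source before allocating the budget. We determine what this foresight is worth. Under a convex penalty it is worth nothing: the clairvoyant value, an explicit minimax expression in the rate function, is attained by a strategy whose upper confidence bound is also Pareto dominant. Convexity is necessary for this to hold in all problems. For the probability of excess regret, with decisions in $\mathbb R^d$, foresight is worth at most a factor $d+1$ in the rate, and this factor is sharp. The main tool is a Laplace principle for adaptive sampling, which holds for every continuous allocation rule once the rule is driven by calibrated forecasts. We also identify the minimax entropic regret of interactive decision making exactly with a decision-estimation coefficient, and we extend the formula to Markov decision processes.

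## 1 Introduction

Consider the problem $\min_{x\in\mathcal X}c(x,\theta)$, where the model $\theta$ is known only through $n$ observations, and write $\mathsf{Regret}(x,\theta)=c(x,\theta)-\min_y c(y,\theta)$. Salač, Kupper & Sutter (2025) seek a decision $X_n$ and the smallest upper confidence bound $u_n$ such that
$$
\limsup_{n\to\infty}\frac1n\log\mathbb E_\theta\Big[\exp\big(n\,\ell(\mathsf{Regret}(X_n,\theta)-u_n)\big)\Big]\le -r,\qquad\forall\theta\in\Theta. \tag{1.1}
$$
Here $\ell$ is a penalty function and $r>0$ is a rate. They assume that the data enter through a given statistic that obeys a Laplace principle with rate function $I_\theta$. The optimal bound at the value $z$ of that statistic is then $\min_x\max_\theta\{\mathsf{Regret}(x,\theta)-\ell^{-1}(I_\theta(z)-r)\}$.

In many problems the decision maker also chooses the data. A newsvendor sees demand only up to the quantity in stock, and an experimenter decides which population to sample next. The rate function then depends on the sampling policy. The question to be answered in advance is how small a regret the budget can guarantee.

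Suppose that source $a$ receives a fraction $w_a$ of the budget, has rate function $I^a_\theta$, and produces the empirical distribution $z_a$. A clairvoyant who knew $z$ before choosing $w$ could guarantee the level
$$
\bar u=\max_z\ \inf_{x,w}\ \max_{\theta}\Big\{\mathsf{Regret}(x,\theta)-\ell^{-1}\Big(\sum_a w_aI^a_\theta(z_a)-r\Big)\Big\}. \tag{1.2}
$$
Estimating $z$ from a small pilot sample does not reproduce this foresight. A pilot of size $o(n)$ can mislead with probability $e^{-o(n)}$, which is far more than (1.1) tolerates.

We show that (1.2) is nevertheless the exact optimum whenever $\ell$ is convex. We also find the exact worst-case loss for the probability criterion, which is not convex.

**Related work.** Large deviation optimality of data-driven decisions was developed by Van Parys, Mohajerin Esfahani & Kuhn (2021), Bennouna & Van Parys (2021), Sutter, Van Parys & Kuhn (2024) and Salač et al. (2025). In these works the data are exogenous.

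Adaptive sampling goes back to Chernoff (1959). With a fixed budget it has mostly been studied for best arm identification. There Komiyama, Tsuchiya & Honda (2022) introduced the clairvoyant bound, asked whether it is attainable, and expressed the optimal exponent as a limit of games with ever more stages. For finitely many simple hypotheses, Vijayan (2025) identified this limit with the value of a differential game and refuted a conjecture of theirs. That paper also uses the approachability theory of Blackwell (1956) to design a strategy, which is not shown to be optimal.

The closest result to ours is that of Komiyama, Jang & Honda (2025), who attain half the clairvoyant exponent in best arm identification, up to an arbitrarily small error. Wang, Tzeng & Proutiere (2023) give large deviation bounds under adaptive sampling. Hu, Hu & Zhou (2026) compute the exponents of fixed behavior policies in Markov decision processes.

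For cumulative regret, Foster, Kakade, Qian & Rakhlin (2021) and Foster, Golowich & Han (2023) bound the minimax expected regret by decision-estimation coefficients. Their bounds hold up to multiplicative factors and estimation terms.

Our policy borrows the fixed-point step of deterministic calibration (Vovk, Takemura & Shafer 2005; Kakade & Foster 2008). Responding to calibrated forecasts is a known route to approachability (Perchet 2009; Bernstein, Mannor & Shimkin 2014). The new point is that the forecasts themselves satisfy a Laplace principle, under all models at once.

**Contribution.**

1. We construct, for every continuous allocation rule, a sampling policy that satisfies a Laplace principle with an explicit affine rate function (Theorem 3.1). Likelihood ratios may be unbounded, and the law of a source may change with the past.
2. We solve (1.1) for decision-dependent data (Theorem 2.2). The optimal guarantee equals (1.2) in every problem if and only if the penalty is convex on the relevant range (Theorem 2.3).
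3. For the probability of excess regret, we show that foresight is worth a factor of exactly $d+1$ in the worst case (Theorem 2.4).
4. We obtain exact formulas for cumulative entropic regret (Corollary 4.1) and for Markov decision processes (Theorem 4.2).

The results are asymptotic, and we make no claim of computational efficiency.

**Structure.** Section 2 states the problem and the main results. Section 3 presents the Laplace principle, and Section 4 gives modeling examples. Proofs are in Section 5. The Appendix states the classical results that we use.

**Notation.** For a compact metric space $Y$, let $\mathcal C(Y)$ be the continuous real functions and $\mathcal M_1(Y)$ the Borel probability measures with the weak topology. We write $\nu(f)=\int f\,d\nu$, and $D(\nu\|Q)$ for relative entropy. Upper and lower semi-continuity are abbreviated usc and lsc. We set $\max\emptyset=-\infty$.

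## 2 Problem Statement and Main Results

Let $\mathcal A$ be a finite set of sources. Let $\Delta$ be the probability simplex on $\mathcal A$, and $\Delta^\circ$ its strictly positive elements. Under model $\theta$, each observation from source $a$ has a law in a set $B^a_\theta\subseteq\mathcal M_1(\Xi)$. Singletons $B_\theta^a=\{P^a_\theta\}$ describe i.i.d. sources, and larger sets describe heterogeneous ones.

The loss $g(x,w,\theta)$ may depend on the sampling frequencies $w$. The main example is $g=\mathsf{Regret}(x,\theta)$.

**Assumption 2.1.** The following conditions hold throughout.

(I) The spaces $\Xi$ and $\Theta$ are compact metric, and $\mathcal X$ is a compact convex subset of a normed space.

(II) Each $B^a_\theta$ is non-empty and convex, and $\{(\theta,Q):Q\in B^a_\theta\}$ is closed.

(III) The function $g:\mathcal X\times\Delta\times\Theta\to\mathbb R$ is continuous, and convex in $(x,w)$.

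Observations in $\mathbb R^k$ are covered by compactification. We call a problem *finite* if $\Xi$ and $\Theta$ are finite and all sources are i.i.d.

### 2.1 Problem statement

A *strategy* prescribes a procedure for each budget $n$. In round $t\le n$ it selects $a_t\in\mathcal A$ and observes $\xi_t\in\Xi$. It then outputs $X_n\in\mathcal X$ and $u_n\in\mathbb R$. All choices are measurable functions of earlier observations and an independent random seed. Let $W_n\in\Delta$ be the empirical distribution of $a_1,\dots,a_n$.

Write $\overline{\mathbb E}_\theta$ and $\overline{\mathbb P}_\theta$ for suprema over all processes in which the conditional law of $\xi_t$, given the seed and the past, lies in $B^{a_t}_\theta$. Let $\mathcal Z=\mathcal M_1(\Xi)^{\mathcal A}$. For $z\in\mathcal Z$, write $\mathbb P_z$ for the law under which source $a$ produces independent draws from $z_a$.

Fix $r>0$ and an increasing continuous bijection $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$. A strategy is *feasible* if
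$$
\limsup_{n\to\infty}\frac1n\log\overline{\mathbb E}_\theta\Big[\exp\big(n\,\ell(g(X_n,W_n,\theta)-u_n)\big)\Big]\le-r,\qquad\forall\theta\in\Theta. \tag{2.1}
$$
It is *uniformly feasible* if this holds with $\sup_\theta$ inside the limit.

A level $u\in\mathbb R$ *can be guaranteed* if some strategy with $u_n\equiv u$ is feasible. By Markov's inequality, such a guarantee controls the whole tail:
$$
\overline{\mathbb P}_\theta[g(X_n,W_n,\theta)\ge u+t]\le e^{-n(r+\ell(t))+o(n)}.
$$

### 2.2 Optimal decision

Define
$$
I^a_\theta(\nu)=\min_{Q\in B^a_\theta}D(\nu\|Q),\qquad I_\theta(w,z)=\sum_aw_aI^a_\theta(z_a),\qquad\psi(s)=\ell^{-1}(s-r),
$$
with $\psi(\infty)=\infty$. Put
$$
\begin{aligned}
G(x,w,z)&=\max_{\theta\in\Theta}\{g(x,w,\theta)-\psi(I_\theta(w,z))\},\\
u^\star(z)&=\inf_{x\in\mathcal X,\,w\in\Delta^\circ}G(x,w,z),\qquad \bar u=\max_{z\in\mathcal Z}u^\star(z).
\end{aligned} \tag{2.2}
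$$
The first result identifies the smallest bound that can be reported after sampling.

**Theorem 2.2 (Pareto dominance).** For every penalty $\ell$ the following hold.

(a) Every feasible strategy satisfies $\mathbb P_z[u_n\le v]\to0$ for all $z\in\mathcal Z$ and $v<u^\star(z)$.

(b) There is a uniformly feasible strategy with $u_n\to u^\star(z)$ in $\mathbb P_z$-probability for every $z\in\mathcal Z$.

With one source, $u^\star$ is the bound of Salač et al. (2025) for the robust entropic risk, and it is now optimal among all rules based on the raw data.

With several sources, part (b) does not yet give a guarantee in advance, because the reported bound may exceed $\bar u$ after misleading early observations. The next theorem settles when this can be prevented.

**Theorem 2.3 (Optimal guarantee).**

(a) Suppose that $\ell$ is convex on $[\ell^{-1}(-r),\infty)$, or equivalently that $\psi$ is concave on $[0,\infty)$. Then the strategy in Theorem 2.2(b) can be chosen so that $u_n\le\bar u$ for every sequence of observations. In particular, a level $u$ can be guaranteed if and only if $u\ge\bar u$.

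(b) If $\psi$ is not concave on $[0,\infty)$, there is a finite problem with a scalar decision, and with $g$ independent of $w$, in which the infimum of the levels that can be guaranteed exceeds $\bar u$.

### 2.3 Probability of excess regret

Now let $\mathcal X\subseteq\mathbb R^d$ and let $g$ be independent of $w$. Let $U(r)$ be the infimum of all $u$ for which some strategy satisfies
$$
\limsup_{n\to\infty}\frac1n\log\overline{\mathbb P}_\theta[g(X_n,\theta)>u]\le-r,\qquad\forall\theta\in\Theta. \tag{2.3}
$$
The corresponding clairvoyant solves a distributionally robust problem, with value
$$
U^\star(r)=\sup_{z\in\mathcal Z}\ \inf_{x\in\mathcal X,\,w\in\Delta^\circ}\ \max\{g(x,\theta):I_\theta(w,z)\le r\}.
$$

**Theorem 2.4 (The value of foresight).**

(a) For $0<s<r$,
$$
U^\star(s)\le U(r)\le U^\star((d+1)r).
$$
The upper bound also holds if (2.3) is required uniformly in $\theta$.

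(b) For all $d\ge1$, $r>0$ and $0<\kappa<d+1$, there is a finite problem with $U^\star(\kappa r)=0$ and $U(r)\ge1/(d+1)$.

Thus $(d+1)n$ observations always suffice to match a clairvoyant who has $n$, regardless of the number of sources and models. No smaller multiple suffices in general.

## 3 A Laplace Principle for Adaptive Sampling

An *allocation rule* is a continuous map $\omega:\mathcal Z\to\Delta^\circ$. It describes how a clairvoyant would respond to $z$. We implement it by replacing $z$ with a forecast.

For $f\in\mathcal C(\mathcal Z\times\mathcal A\times\Xi)$, put
$$
\bar f(z)=\sum_a\omega_a(z)\int f(z,a,\xi)\,z_a(d\xi).
$$
Choose a dense sequence $(f_k)$ in the unit ball of this function space, and let $\Phi=(2^{-k}f_k)_{k\ge1}$. This map takes values in the Hilbert space of square-summable sequences, and $\|\Phi\|\le1$. Start from $S_0=0$. In round $t$, set $H_t=\langle S_{t-1},\Phi\rangle$ and proceed as follows.

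1. Choose a forecast $Z_t\in\mathcal Z$ such that, for each $a$, the measure $Z_{t,a}$ is carried by the maximizers of $\xi\mapsto H_t(Z_t,a,\xi)$.
2. Sample a source $a_t$ that minimizes $\max_\xi H_t(Z_t,a,\xi)$.
3. Set $S_t=S_{t-1}+\Phi(Z_t,a_t,\xi_t)-\bar\Phi(Z_t)$.

Lemma 5.1 shows that the first step is possible. The policy is deterministic. Given $\omega$, it uses neither the budget nor the model class.

Our statistic and its rate function are
$$
\Lambda_n=\frac1n\sum_{t=1}^n\delta_{Z_t},\qquad J_\theta(\Lambda)=\int I_\theta(\omega(z),z)\,\Lambda(dz).
$$
We metrize $\mathcal Z$ by $\varrho(y,z)^2=\sum_{a,k}2^{-k}(y_a(e_k)-z_a(e_k))^2$, where $(e_k)$ is dense in the unit ball of $\mathcal C(\Xi)$.

**Theorem 3.1 (Laplace principle).** The policy has the following properties.

(a) $W_n-\Lambda_n(\omega)\to0$ uniformly over all sequences of observations.

(b) $\sup_z\mathbb E_z\int\varrho(y,z)^2\,\Lambda_n(dy)\to0$.

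(c) For every usc function $F:\Theta\times\mathcal M_1(\mathcal Z)\to[-\infty,\infty)$,
$$
\limsup_{n\to\infty}\frac1n\log\sup_\theta\overline{\mathbb E}_\theta\big[e^{nF(\theta,\Lambda_n)}\big]\le\sup_{\theta,\Lambda}\{F(\theta,\Lambda)-J_\theta(\Lambda)\}.
$$

(d) For every $\theta$ and every $F\in\mathcal C(\mathcal M_1(\mathcal Z))$,
$$
\lim_{n\to\infty}\frac1n\log\overline{\mathbb E}_\theta\big[e^{nF(\Lambda_n)}\big]=\sup_\Lambda\{F(\Lambda)-J_\theta(\Lambda)\}.
$$

**Remark 3.2 (Mixtures of clairvoyant experiments).** A clairvoyant ends with one point $z$ and has evidence $I_\theta(\omega(z),z)$ against $\theta$. The policy ends with a distribution of such points and has the average of their evidence. It remains to merge the corresponding decisions. Under a convex penalty, averaging them loses nothing. Under the probability criterion, a centerpoint loses the factor $d+1$. Lemma 5.3 shows that no policy can avoid such mixtures in general.

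## 4 Modeling Examples

### 4.1 Newsvendor with censored demand

Let $\Theta$ be a compact set of strictly positive demand laws on $\{1,\dots,K\}$. On each of $n$ trial days the newsvendor stocks $a\in\{1,\dots,K\}$ units and observes only sales, whose law is $P^a_\theta$. She then fixes an order $x\in[0,K]$.

Theorem 2.4 applies with factor $2$, whatever the value of $K$. For $\ell(y)=y/\beta$ with $\beta>0$, Theorem 2.3 gives the exact guarantee
$$
\bar u=\beta r+\max_{\mu\in\mathcal M_1(\Theta)}\Big\{\min_x\int\mathsf{Regret}(x,\theta)\,\mu(d\theta)-\beta\max_aC_a(\mu)\Big\},
$$
where
$$
C_a(\mu)=-\log\sum_{i\le a}\exp\int\log P^a_\theta(i)\,\mu(d\theta).
$$
To obtain this form, apply Sion's theorem to (2.2) for fixed $z$, and use $\min_\nu\int D(\nu\|P^a_\theta)\,\mu(d\theta)=C_a(\mu)$.

Theorems 2.2–2.4 also apply when each day's demand law varies within a closed norm ball around $\theta$.

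### 4.2 Cumulative regret

Let the sources be i.i.d., and let action $a$ incur a regret $\gamma(a,\theta)$ that is continuous in $\theta$.

**Corollary 4.1.** For every $\beta>0$,
$$
\lim_{n\to\infty}\ \inf_{\text{policies}}\ \sup_\theta\frac\beta n\log\mathbb E_\theta\exp\Big(\frac1\beta\sum_{t=1}^n\gamma(a_t,\theta)\Big)
=\max_z\inf_{w\in\Delta^\circ}\max_\theta\sum_aw_a\big[\gamma(a,\theta)-\beta D(z_a\|P^a_\theta)\big].
$$

The right side is the decision-estimation coefficient of Foster et al. (2021), with an unrestricted reference model $z$ and with $D(z_a\|P_\theta^a)$ in place of the squared Hellinger distance. In this form the coefficient is exactly a minimax risk.

### 4.3 Markov decision processes

Let $\mathcal S$ be a finite state space. Let the transition probabilities $P_\theta(s'|s,a)$ be strictly positive and continuous in $\theta$. Here $W_n$ denotes the state-action frequencies and $\Delta$ the simplex on $\mathcal S\times\mathcal A$. The dynamics now restrict the possible allocations.

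For a transition kernel $z$, define
$$
\begin{aligned}
\mathcal W(z)&=\Big\{w\in\Delta:\sum_aw(s',a)=\sum_{s,a}w(s,a)z(s'|s,a)\ \ \forall s'\Big\},\\
I_\theta(w,z)&=\sum_{s,a}w(s,a)\,D\big(z(\cdot|s,a)\,\|\,P_\theta(\cdot|s,a)\big),
\end{aligned}
$$
and define $G$ as in (2.2).

**Theorem 4.2.** Suppose that $\psi$ is concave on $[0,\infty)$. From any initial state, a level $u$ can be guaranteed if and only if
$$
u\ge\bar u:=\sup_z\ \min_{x\in\mathcal X,\,w\in\mathcal W(z)}G(x,w,z).
$$

## 5 Proofs

### 5.1 The Laplace principle

**Lemma 5.1 (Calibration).** The policy of Section 3 is well defined and can be chosen measurable. For every compact $\mathcal F\subseteq\mathcal C(\mathcal Z\times\mathcal A\times\Xi)$,
$$
\sum_{t\in T}\big(f(Z_t,a_t,\xi_t)-\bar f(Z_t)\big)=o(n),
$$
uniformly over $f\in\mathcal F$, intervals $T\subseteq\{1,\dots,n\}$ and sequences of observations.

*Proof.* For a fixed vector $S$, the correspondence
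$$
z\mapsto\prod_a\operatorname*{Arg\,max}_{\nu\in\mathcal M_1(\Xi)}\int\langle S,\Phi(z,a,\xi)\rangle\,\nu(d\xi)
$$
has a closed graph and non-empty convex values. It has a fixed point by (A3). The set of pairs $(S,z)$ such that $z$ is a fixed point is closed, so (A4) gives a measurable choice.

By steps 1 and 2,
$$
H_t(Z_t,a_t,\xi_t)\le\sum_a\omega_a(Z_t)\max_\xi H_t(Z_t,a,\xi)=\langle S_{t-1},\bar\Phi(Z_t)\rangle.
$$
Hence $\langle S_{t-1},S_t-S_{t-1}\rangle\le0$. Since $\|S_t-S_{t-1}\|\le2$, we get $\|S_t\|^2\le4t$.

For $f=f_k$, the sum in the statement is therefore at most $2^{k+2}\sqrt n$ in absolute value. For general $f$, the sum is $2n$-Lipschitz in $f$. The claim follows because $\mathcal F$ can be approximated to any accuracy by finitely many multiples of the $f_k$. ∎

Call $f\in\mathcal C(\mathcal Z\times\mathcal A\times\Xi)$ a *bet against* $\theta$ if
$$
\int e^{f(z,a,\xi)}\,Q(d\xi)<1\qquad\text{for all } z,\ a \text{ and } Q\in B^a_\theta.
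$$

**Lemma 5.2 (Duality).** The map $(\theta,\nu)\mapsto I^a_\theta(\nu)$ is lsc, and
$$
I^a_\theta(\nu)=\sup_{h\in\mathcal C(\Xi)}\Big\{\nu(h)-\log\max_{Q\in B^a_\theta}Q(e^h)\Big\}. \tag{5.1}
$$
A bet against $\theta$ is a bet against all models in a neighborhood of $\theta$. Moreover, $J_\theta(\Lambda)\le\sup_f\Lambda(\bar f)$, where $f$ ranges over the bets against $\theta$.

*Proof.* The sublevel sets of $(\theta,\nu)\mapsto I^a_\theta(\nu)$ are projections of compact sets, by Assumption 2.1(II) and (A1). So is the set of models against which a given $f$ is not a bet. This proves the two topological claims. Formula (5.1) follows from (A1) and (A2), since $\nu(h)-\log Q(e^h)$ is concave in $h$ and convex in $Q$.

For the last claim, take a dense sequence $h_1=0,h_2,\dots$ in $\mathcal C(\Xi)$ and set
$$
h^a_k=h_k-\log\max_{Q\in B^a_\theta}Q(e^{h_k}).
$$
By (5.1), the non-negative functions $M^a_m(z)=\max_{k\le m}z_a(h^a_k)$ increase to $I^a_\theta(z_a)$.

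Fix $m$ and $\varepsilon>0$. For $k\le m$, let $\alpha^a_k(z)$ be probability weights proportional to $(\varepsilon+z_a(h^a_k)-M^a_m(z))_+$. These weights are continuous in $z$. By convexity of the exponential,
$$
f(z,a,\xi)=\sum_{k\le m}\alpha^a_k(z)h^a_k(\xi)-\varepsilon
$$
is a bet against $\theta$. It satisfies $\bar f\ge\sum_a\omega_aM^a_m-2\varepsilon$. Monotone convergence completes the proof. ∎

**Proof of Theorem 3.1.** (a) Apply Lemma 5.1 to the indicator of each source.

(b) The functions
$$
f_z(y,a,\xi)=\frac1{\omega_a(y)}\sum_k2^{-k}\big(y_a(e_k)-z_a(e_k)\big)\big(e_k(\xi)-z_a(e_k)\big),\qquad z\in\mathcal Z,
$$
form a compact family, and $\bar f_z(y)=\varrho(y,z)^2$. If $\xi_t$ has conditional law $z_{a_t}$, then $f_z(Z_t,a_t,\xi_t)$ has mean zero. When this holds for all $t$ in an interval $T$, Lemma 5.1 gives
$$
\mathbb E\sum_{t\in T}\varrho(Z_t,z)^2=o(n), \tag{5.2}
$$
uniformly in $z$ and $T$. Take $T=\{1,\dots,n\}$.

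(c) Let $c$ be a real number larger than the right side. By Lemma 5.2, each pair $(\theta,\Lambda)$ admits a bet $f$ against $\theta$ with $F(\theta,\Lambda)<c+\Lambda(\bar f)$. Both properties persist in a neighborhood of the pair. By compactness, finitely many functions $f^1,\dots,f^N$ suffice for all pairs. Lemma 5.1 then gives, uniformly in $\theta$ and the observations,
$$
e^{nF(\theta,\Lambda_n)}\le e^{nc+o(n)}\sum_{i:\ f^i\text{ is a bet against }\theta}\exp\Big(\sum_{t\le n}f^i(Z_t,a_t,\xi_t)\Big).
$$
Since $Z_t$ and $a_t$ are determined by the past, successive conditioning shows that each summand has upper expectation at most one. This proves (c).

(d) The upper bound is (c) with the parameter space $\{\theta\}$. For the lower bound, first let $\Lambda=\frac1m\sum_{i\le m}\delta_{z^i}$ with $J_\theta(\Lambda)<\infty$. Choose $Q^i_a\in B^a_\theta$ attaining $I^a_\theta(z^i_a)$.

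Split the rounds into $m$ intervals whose lengths differ by at most one. In interval $i$, let source $a$ draw from $z^i_a$ under $\widetilde{\mathbb P}$ and from $Q^i_a$ under $\mathbb P$. By (5.2), $\Lambda_n\to\Lambda$ in $\widetilde{\mathbb P}$-probability. By (5.2) and Lemma 5.1, the expected frequency of source $a$ in interval $i$ under $\widetilde{\mathbb P}$ tends to $\omega_a(z^i)$.

The chain rule now gives $D(\widetilde{\mathbb P}\|\mathbb P)/n\to J_\theta(\Lambda)$. By (A1),
$$
\frac1n\log\overline{\mathbb E}_\theta\big[e^{nF(\Lambda_n)}\big]\ge\widetilde{\mathbb E}[F(\Lambda_n)]-\frac1nD(\widetilde{\mathbb P}\|\mathbb P)\longrightarrow F(\Lambda)-J_\theta(\Lambda).
$$
For a general $\Lambda$ of finite rate, draw $z^1,z^2,\dots$ independently from $\Lambda$. Almost surely their empirical measures converge to $\Lambda$, and the rates converge to $J_\theta(\Lambda)$. The bound passes to the limit. ∎

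### 5.2 Optimal decisions

By Lemma 5.2 and compactness of $\Theta$, the function $G(x,w,\cdot)$ is usc for each $x$ and each $w\in\Delta^\circ$. Hence $u^\star$ is usc. It is bounded above, and it is finite at $z$ if some $\theta$ has $z_a\in B^a_\theta$ for all $a$. Thus $\bar u$ is attained and finite. We write
$$
\Theta_z=\{\theta:I^a_\theta(z_a)<\infty\text{ for all }a\}.
$$

**Proof of Theorem 2.2(a).** We use a change of measure, as is standard for such bounds. Fix $z$ and $v<u^\star(z)$.

Given $(x,w)\in\mathcal X\times\Delta$, put $w^\varepsilon_a=(1-\varepsilon)w_a+\varepsilon/|\mathcal A|$, and let $\theta$ attain $G(x,w^\varepsilon,z)\ge u^\star(z)$. Then $I_\theta(w^\varepsilon,z)$ is bounded by a constant independent of $\varepsilon$, so $\theta\in\Theta_z$. Also $I_\theta(w,z)\le I_\theta(w^\varepsilon,z)/(1-\varepsilon)$. For small $\varepsilon$, uniform continuity gives $g(x,w,\theta)-\psi(I_\theta(w,z))>v$. Equivalently,
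$$
\ell(g(x,w,\theta)-v)-I_\theta(w,z)>-r.
$$
For $\theta\in\Theta_z$ the left side is continuous in $(x,w)$. Compactness yields $\theta_1,\dots,\theta_N\in\Theta_z$ and $\eta>0$ such that
$$
\max_i\{\ell(g(x,w,\theta_i)-v)-I_{\theta_i}(w,z)\}\ge-r+2\eta\qquad\text{for all }(x,w). \tag{5.3}
$$

Let $Q^i_a$ attain $I^a_{\theta_i}(z_a)$, and put
$$
L_i=\sum_{t\le n}\log\frac{dz_{a_t}}{dQ^i_{a_t}}(\xi_t).
$$
Under $\mathbb P_z$, the difference $L_i-nI_{\theta_i}(W_n,z)$ is a sum of martingale differences. Their conditional laws belong to a fixed finite family of integrable laws. By truncation, the sum is $o(n)$ in $L^1$, uniformly over policies.

Let $E_n$ be the event that $L_i\le n(I_{\theta_i}(W_n,z)+\eta)$ for all $i$. Then $\mathbb P_z[E_n]\to1$, and (5.3) gives
$$
\begin{aligned}
\sum_i\overline{\mathbb E}_{\theta_i}\big[e^{n\ell(g(X_n,W_n,\theta_i)-u_n)}\big]
&\ge\mathbb E_z\Big[\sum_ie^{n\ell(g(X_n,W_n,\theta_i)-u_n)-L_i}\Big]\\
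&\ge e^{n(\eta-r)}\,\mathbb P_z[E_n\cap\{u_n\le v\}].
\end{aligned}
$$
The left side is at most $e^{-nr+o(n)}$ by feasibility, which proves the claim. The argument also applies along any subsequence of budgets. ∎

**Proof of Theorems 2.2(b) and 2.3(a).**

*Step 1: finitely many plans.* Fix $v\in\mathcal C(\mathcal Z)$ with $v>u^\star$. The open sets $\{z:G(x,w,z)<v(z)\}$ cover $\mathcal Z$. Hence there are $(x^j,w^j)\in\mathcal X\times\Delta^\circ$, $j\le N$, and a continuous partition of unity $(\varphi_j)$ such that
$$
\varphi_j(z)>0\quad\Longrightarrow\quad g(x^j,w^j,\theta)\le v(z)+\psi(I_\theta(w^j,z))\quad\forall\theta. \tag{5.4}
$$

*Step 2: concave $\psi$.* Run the policy of Section 3 with $\omega=\sum_j\varphi_jw^j$. Put $x(\Lambda)=\sum_j\Lambda(\varphi_j)x^j$ and output
$$
X_n=x(\Lambda_n),\qquad u_n=\Lambda_n(v).
$$
Suppose that $J_\theta(\Lambda)<\infty$. Convexity of $g$, (5.4) and concavity of $\psi$ give
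$$
g(x(\Lambda),\Lambda(\omega),\theta)-\Lambda(v)\le\sum_j\int\varphi_j(z)\,\psi(I_\theta(w^j,z))\,\Lambda(dz)\le\psi(J_\theta(\Lambda)).
$$
The last step uses that $I_\theta(w,z)$ is linear in $w$. Thus the continuous function
$$
F(\theta,\Lambda)=\ell\big(g(x(\Lambda),\Lambda(\omega),\theta)-\Lambda(v)\big)
$$
satisfies $F(\theta,\Lambda)-J_\theta(\Lambda)\le-r$ everywhere.

By Theorem 3.1(a) and (c), the strategy is uniformly feasible. By Theorem 3.1(b), $\sup_z\mathbb E_z|u_n-v(z)|\to0$. Moreover, $u_n\le\max v$ always.

*Step 3: arbitrary $\psi$.* Put $v^j=v+M(1-N\varphi_j)_+$, with $M\ge0$ so large that $v+M\ge\max g-\psi(0)$. Then $v^j\ge G(x^j,w^j,\cdot)$ everywhere, and $\min_jv^j=v$.

Draw a fixed number $m$ of pilot observations from each source. Choose $j$ to minimize $v^j$ at their empirical distributions. In the remaining rounds run the policy with $\omega\equiv w^j$. Output $x^j$ and $v^j(\hat Z)$, where $\hat Z$ is the average forecast.

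By (5.1), $J_\theta(\Lambda)\ge I_\theta(w^j,\int z\,\Lambda(dz))$. Uniform feasibility therefore follows from Theorem 3.1(a) and (c), applied conditionally on the pilot. The pilot estimate has mean squared $\varrho$-error at most $|\mathcal A|/m$. Together with Theorem 3.1(b), this makes $\limsup_n\sup_z\mathbb E_z|u_n-v(z)|$ arbitrarily small for large $m$.

*Step 4: passage to the limit.* The continuous functions
$$
v_k(z)=\max_y\{u^\star(y)-k\varrho(y,z)\}+1/k
$$
decrease to $u^\star$ and satisfy $u^\star<v_k\le\bar u+1/k$. Apply Step 2 or Step 3 to each $v_k$.

Choose $n_1<n_2<\dots$ such that, for $n\ge n_k$, the $k$-th strategy has two properties. The expression under the limit in (2.1) is at most $-r+1/k$ for all $\theta$, and $\sup_z\mathbb E_z|u_n-v_k(z)|\le1/k$. Using the $k$-th strategy for $n_k\le n<n_{k+1}$ proves Theorem 2.2(b).

In the concave case we also have $u_n\le\bar u+o(1)$ uniformly. Replacing $u_n$ by $\min\{u_n,\bar u\}$ changes $\ell(g-u_n)$ by a uniform $o(1)$ and preserves the limit $u^\star(z)$. Hence every $u\ge\bar u$ can be guaranteed. Theorem 2.2(a) excludes all smaller levels. ∎

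**Proof of Corollary 4.1.** Take $\mathcal X$ to be a point, $g=\sum_aw_a\gamma(a,\theta)$ and $\ell(y)=y/\beta$. The right side of the claimed identity is then $\bar u-\beta r$. Uniform feasibility of the level $\bar u$ bounds the limit superior by this number. Theorem 2.2(a), applied along subsequences, gives the matching bound on the limit inferior. ∎

**Proof of Theorem 2.4(a).** Suppose that (2.3) holds for a level $u$. Fix $\varepsilon>0$ and put $M=\max|g|+|u|+1$. Define $\ell(y)=sy/\varepsilon$ for $y\le0$ and $\ell(y)=(r-s)y/M$ for $y\ge0$. Then
$$
\overline{\mathbb E}_\theta\big[e^{n\ell(g(X_n,\theta)-u-\varepsilon)}\big]\le e^{-ns}+e^{n(r-s)}\,\overline{\mathbb P}_\theta[g(X_n,\theta)>u].
$$
So $u+\varepsilon$ can be guaranteed at rate $s$. Since $\ell^{-1}(I-s)\le0$ for $I\le s$, Theorem 2.2(a) gives $u+\varepsilon\ge U^\star(s)$.

For the upper bound, let $u>U^\star((d+1)r)$. For fixed $(x,w)$, consider those $z$ for which some $\theta$ satisfies both $g(x,\theta)\ge u$ and $I_\theta(w,z)\le(d+1)r$. They form a closed set, and the complements of these sets cover $\mathcal Z$. We obtain finitely many $(x^j,w^j)$ and a partition of unity such that
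$$
\varphi_j(z)>0\ \text{ and }\ g(x^j,\theta)\ge u\quad\Longrightarrow\quad I_\theta(w^j,z)>(d+1)r. \tag{5.5}
$$
Run the policy with $\omega=\sum_j\varphi_jw^j$.

Call an index set $K$ *heavy* if $\sum_{j\in K}\Lambda_n(\varphi_j)>d/(d+1)$. Any $d+1$ heavy sets share an index. By Helly's theorem, the sets $\operatorname{conv}\{x^j:j\in K\}$ with $K$ heavy have a common point $X_n$. This is the classical centerpoint construction. The point can be chosen as a function of the finite family of heavy sets, so it is measurable.

If $g(X_n,\theta)>u$, then $\{j:g(x^j,\theta)<u\}$ is not heavy, by convexity. Hence $(\theta,\Lambda_n)$ belongs to the closed set
$$
C=\Big\{(\theta,\Lambda):\sum_{j:\,g(x^j,\theta)\ge u}\Lambda(\varphi_j)\ge\frac1{d+1}\Big\}.
$$
By (5.5), $J_\theta(\Lambda)\ge r$ on $C$. Apply Theorem 3.1(c) with $F=0$ on $C$ and $F=-\infty$ elsewhere. ∎

### 5.3 Sharpness

Both impossibility results follow from one construction. Each model carries a vector of $d+1$ evidence levels. The clairvoyant always obtains one coordinate in full, whereas any strategy can be held to the average.

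**Lemma 5.3 (Mixtures are unavoidable).** Let $d\ge1$ and $\varepsilon>0$. Let $\Sigma\subseteq[0,\infty)^{d+1}$ be finite, with coordinates indexed by $0,\dots,d$. There are finite sets $\mathcal A,\Xi,\Theta$, laws $P^a_\theta$ and labels $\sigma(\theta)\in\Sigma$ with the following properties.

(i) If $|\Theta_z|\ge2$, there are $k\in\{0,\dots,d\}$ and $w\in\Delta$ such that $I_\theta(w,z)\ge\sigma_k(\theta)$ for all $\theta\in\Theta_z$.

(ii) Let $n$ be a multiple of $d+1$. Every deterministic policy admits a sequence of observations such that, for each $\sigma\in\Sigma$, some $\theta$ with label $\sigma$ satisfies
$$
\prod_{t\le n}P^{a_t}_\theta(\xi_t)\ge\exp\Big(-n\Big(\frac{\sigma_0+\dots+\sigma_d}{d+1}+\varepsilon\Big)\Big).
$$

*Proof.* The sources are the words in $\{1,\dots,L\}^d$, for a large integer $L$. Write $a\wedge b$ for the length of the longest common prefix of two words. A model is a tuple $\theta=(\sigma,b,a^0,\dots,a^d)$, where $\sigma\in\Sigma$ and the words satisfy $a^k\wedge b\ge k$.

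Let $\Xi$ be the disjoint union of $\{0,\dots,d\}$ and $\Theta$. Put
$$
q_j=(1-L^{-1})\,\delta_j+L^{-1}\operatorname{Unif}\{0,\dots,j\},
$$
and define
$$
P^a_\theta(i)=q_{a\wedge b}(i)\exp\Big(-\sum_{k\ge i:\ a^k=a}\sigma_kL^{d-k}\Big),\qquad i=0,\dots,d. \tag{5.6}
$$
The remaining mass is placed on the symbol $\theta$, which no other model can produce.

(i) If $|\Theta_z|\ge2$, no $z_a$ charges a symbol in $\Theta$. Let $k$ be the largest outcome charged by any source, say by $a^*$. Let $w$ be uniform on the $L^{d-k}$ words $a$ with $a\wedge a^*\ge k$.

For $\theta\in\Theta_z$, absolute continuity forces $a^*\wedge b\ge k$. Hence $a^k\wedge a^*\ge k$, and $w_{a^k}=L^{k-d}$. The measure $z_{a^k}$ is carried by $\{0,\dots,k\}$, and this set has $P^{a^k}_\theta$-probability at most $\exp(-\sigma_kL^{d-k})$. Therefore $I_\theta(w,z)\ge\sigma_k$.

(ii) Divide the rounds into equal phases $k=0,\dots,d$. We construct $b$ one letter at a time. During phase $k$ the letters $b_1,\dots,b_k$ are fixed, and source $a$ returns $\min\{a\wedge b,k\}$. At the end of phase $k<d$, choose $b_{k+1}$ to minimize the number of samples taken so far from words with prefix $b_1\cdots b_{k+1}$.

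Let $m_k$ count the samples taken by the end of phase $k$ from words with prefix $b_1\cdots b_k$. Then $m_0=n/(d+1)$ and $m_{k+1}\le m_k/L+n/(d+1)$. It follows that
$$
m_k\le\frac{nL}{(d+1)(L-1)}.
$$

For $k<d$, let $a^k$ be a word with prefix $b_1\cdots b_{k+1}$ that has been sampled least often by the end of phase $k$. It has been sampled at most $m_kL^{k-d}$ times, and afterwards it returns only outcomes larger than $k$. Set $a^d=b$, which is sampled $m_d$ times. For the resulting model with label $\sigma$, the exponential factors in (5.6) have product at least $\exp(-\sum_k\sigma_km_k)$.

It remains to bound the factors $q_{a_t\wedge b}(\xi_t)$. We always have $\xi_t\le a_t\wedge b$. Strict inequality occurs in phase $k<d$ only at words with prefix $b_1\cdots b_{k+1}$, and it never occurs in phase $d$. So it occurs in at most $dn/L$ rounds. In those rounds the factor is at least $1/(L(d+1))$, and otherwise it is at least $1-1/L$. Altogether,
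$$
-\frac1n\sum_{t\le n}\log P^{a_t}_\theta(\xi_t)\le\frac L{L-1}\cdot\frac{\sum_k\sigma_k}{d+1}+\frac dL\log(L(d+1))-\log\Big(1-\frac1L\Big).
$$
This proves (ii) for large $L$. ∎

Randomized strategies are covered by applying (ii) conditionally on the seed. The allocation in (i) can be approximated from $\Delta^\circ$, where every model outside $\Theta_z$ has infinite rate.

**Proof of Theorem 2.3(b).** Since $\psi$ is continuous and not concave, there are $0\le s_0<s_1$ and $\varepsilon>0$ such that
$$
A:=\tfrac12\big(\psi(s_0)+\psi(s_1)\big)>\psi(\bar s+\varepsilon),\qquad\text{where }\bar s=\tfrac12(s_0+s_1).
$$
Apply Lemma 5.3 with $d=1$ and $\Sigma=\{(s_0,s_1),(s_1,s_0)\}$. On $\mathcal X=[-M,1+M]$, put
$$
g(x,\theta)=(1-x)\psi(\sigma_0(\theta))+x\,\psi(\sigma_1(\theta)).
$$
The number $\min_xg(x,\theta)$ does not depend on $\theta$, so $g$ is a regret up to a constant. Choose $M$ so large that this number is at most $\psi(0)$.

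If $|\Theta_z|\le1$, then $u^\star(z)\le0$ by the choice of $M$. Otherwise the same bound follows from (i) with $x=k$. Thus $\bar u\le0$.

For every $x$, one of the two labels has $g\ge A$. By (ii), every strategy satisfies, for even $n$,
$$
\sum_\theta\mathbb E_\theta\big[e^{n\ell(g(X_n,\theta)-u)}\big]\ge e^{n(\ell(A-u)-\bar s-\varepsilon)}.
$$
Any level that can be guaranteed therefore satisfies $u\ge A-\psi(\bar s+\varepsilon)>0$. ∎

**Proof of Theorem 2.4(b).** Choose $R>\kappa r$ and $\varepsilon>0$ with $R/(d+1)+\varepsilon<r$. Let $\Sigma$ consist of the coordinate vectors of $\mathbb R^{d+1}$ multiplied by $R$. Let $\mathcal X$ be the $d$-dimensional probability simplex, and put $g(x,\theta)=\langle x,\sigma(\theta)\rangle/R$. Then $\min_xg(x,\theta)=0$ for every $\theta$.

If $|\Theta_z|\le1$, the clairvoyant can choose a decision with zero loss on $\Theta_z$. Otherwise take the $k$-th vertex, with $k$ as in (i). Every model with positive loss then has rate at least $R>\kappa r$. Hence $U^\star(\kappa r)=0$.

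Every decision has a coordinate of size at least $1/(d+1)$. By (ii), for all multiples $n$ of $d+1$,
$$
\sum_\theta\mathbb P_\theta\big[g(X_n,\theta)\ge1/(d+1)\big]\ge e^{-n(R/(d+1)+\varepsilon)}.
$$
Therefore $U(r)\ge1/(d+1)$. ∎

### 5.4 Markov decision processes

**Proof of Theorem 4.2.** Suppose that $u<\min_{x,\,w\in\mathcal W(z)}G(x,w,z)$ for some kernel $z$. By continuity and compactness, (5.3) holds with $v=u$ on a neighborhood of $\mathcal X\times\mathcal W(z)$. Under $z$, the martingale law of large numbers shows that $W_n$ approaches $\mathcal W(z)$ in probability. The change of measure in the proof of Theorem 2.2(a) then excludes the level $u$.

For sufficiency we apply Blackwell's argument to blocks of rounds, in the spirit of Shimkin & Shwartz (1993). Fix a finite set $\Theta_0\subseteq\Theta$. A *flow* is a law $c=w\otimes z$ on triples $(s,a,s')$, and it is *stationary* if $w\in\mathcal W(z)$. The map
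$$
p(c)=\big(w,(I_\theta(w,z))_{\theta\in\Theta_0}\big)
$$
is continuous in $c$. The set
$$
T=\big\{(w,b)\in\Delta\times[0,\infty)^{\Theta_0}:\ \exists x\ \ \forall\theta\in\Theta_0,\ \ g(x,w,\theta)\le\bar u+\psi(b_\theta)\big\}
$$
is closed and convex. By definition of $\bar u$, every kernel has a stationary flow with $p(c)\in T$.

*Step 1: one direction at a time.* Fix a vector $y$ with $h=\sup_{q\in T}\langle y,q\rangle<\infty$. We claim that some map $\pi:\mathcal S\to\mathcal A$ gives $\langle y,p(c)\rangle\le h$ for all stationary flows that use only the actions $\pi(s)$.

Write $\langle y,p(w\otimes z)\rangle=\sum_{s,a}w(s,a)R(s,a,z(\cdot|s,a))$, where $R$ is continuous. For $\tau\in(0,1)$, the contraction principle gives a solution of
$$
V(s)=\min_a\max_{\nu\in\mathcal M_1(\mathcal S)}\{\tau R(s,a,\nu)+(1-\tau)\nu(V)\}.
$$
Let $\pi(s)$ attain the minimum, let $z(\cdot|s,a)$ attain the maximum, and let $s_0$ maximize $V$. Integrating against any stationary flow $c$ that uses $\pi$ gives $\langle y,p(c)\rangle\le V(s_0)$.

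Next put $z^\tau=(1-\tau)z+\tau\delta_{s_0}$. For all $(s,a)$,
$$
V(s)\le\tau R(s,a,z(\cdot|s,a))+\sum_{s'}z^\tau(s'|s,a)V(s')-\tau V(s_0).
$$
Integrate against some $w\in\mathcal W(z^\tau)$ with $p(w\otimes z^\tau)\in T$. By uniform continuity of $R$, this gives $V(s_0)\le h+o(1)$ as $\tau\to0$. There are finitely many maps $\pi$, so the claim follows.

*Step 2: the policy.* Use blocks of $m=\lfloor\sqrt n\rfloor$ transitions, each played with one map $\pi$. The fewer than $m$ remaining rounds are negligible. Let $c_k$ be the empirical flow of block $k$. Adding one fictitious transition from the last state to the first, with the action prescribed by $\pi$, produces a stationary flow $c_k'$. Uniformly over paths, $p(c'_k)-p(c_k)\to0$.

Let $\bar p_k$ be the average of $p(c'_1),\dots,p(c'_k)$, and let $q_k$ be its Euclidean projection onto $T$. In block $k+1$, use the map from Step 1 for $y=\bar p_k-q_k$. Then $\langle y,p(c'_{k+1})-q_k\rangle\le0$. Hence, for a constant $C$,
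$$
(k+1)^2\operatorname{dist}(\bar p_{k+1},T)^2\le k^2\operatorname{dist}(\bar p_k,T)^2+C.
$$
The final distance to $T$ therefore tends to zero uniformly over paths.

Let $b_\theta$ be the average of $I_\theta(c_k)$ over the blocks. On every path we can choose $X_n$ such that
$$
\ell\big(g(X_n,W_n,\theta)-\bar u\big)\le b_\theta-r+o(1),\qquad\theta\in\Theta_0. \tag{5.7}
$$
Both $g$ and $I_\theta(c)$ are uniformly continuous. Letting $\Theta_0$ run sufficiently slowly through finer nets makes (5.7) hold uniformly on $\Theta$.

*Step 3: the risk.* Consider a block path with empirical flow $w\otimes z$. Its probability under $P_\theta$, multiplied by $e^{mI_\theta(w,z)}$, is its probability under $z$. Summing over the possible empirical flows gives
$$
\mathbb E_\theta\big[e^{mI_\theta(c_k)}\mid\text{earlier blocks}\big]\le(m+1)^{|\mathcal S|^2|\mathcal A|}.
$$
Thus $\mathbb E_\theta[e^{nb_\theta}]\le e^{o(n)}$ uniformly in $\theta$. By (5.7), the level $\bar u$ can be guaranteed. ∎

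## Appendix

We use the following classical results.

**(A1)** (Donsker–Varadhan; see Dupuis & Ellis 1997.) On a compact metric space, $D(\nu\|Q)=\sup_h\{\nu(h)-\log Q(e^h)\}$. The supremum may be taken over continuous functions or over bounded measurable functions. In particular, $D$ is jointly lsc.

**(A2)** (Sion 1958.) Let $Y$ and $Y'$ be convex subsets of topological vector spaces, with $Y$ compact. If $\phi:Y\times Y'\to\mathbb R$ is convex and lsc in its first argument, and concave and usc in its second, then $\min_Y\sup_{Y'}\phi=\sup_{Y'}\min_Y\phi$.

**(A3)** (Kakutani–Fan–Glicksberg; see Aliprantis & Border 2006.) Let $Y$ be a non-empty compact convex subset of a locally convex Hausdorff space. Every correspondence from $Y$ to itself with closed graph and non-empty convex values has a fixed point.

**(A4)** (Kuratowski–Ryll-Nardzewski; see Aliprantis & Border 2006.) A correspondence from a metric space to a compact metric space, with closed graph and non-empty values, has a Borel selection.

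**(A5)** (Helly; see Matoušek 2002.) A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.
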